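\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\head}[1]{\vspace{0.5em}\noindent\textbf{#1}}

\begin{document}
\begin{center}
{\bf\LARGE The Statistical Radius of Online EM and\\[3pt] Stochastic Gradient Descent in Over-specified\\[5pt] Mixtures and Other Singular Models}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In regular models, one pass of online EM or stochastic gradient descent (SGD) attains the rate of the maximum likelihood estimator. We show that this can fail by a power of the sample size when the Fisher information is singular, and we determine the best accuracy that step sizes can give. For the over-specified symmetric two-component Gaussian mixture with unknown covariance, the optimal radius is $n^{-1/8}$. We prove that the best radius of online EM is asymptotically $(9/(10n))^{1/10}$, in every fixed dimension. The lower bound covers all data-dependent step-size rules that decay at least at an arbitrarily slow polynomial rate. It follows from a general law for stochastic approximation at a degenerate root, in which the radius is set by the flatness of the mean field and the order of a drift created by the noise. If the profile loss of a model grows with order $\alpha+2$, then SGD in a generic parametrization is limited to $n^{-1/(2\alpha+1)}$ instead of $n^{-1/(\alpha+2)}$. With $k$ Gaussian components, SGD can stall at $n^{-1/(8k-4)}$, while the minimax rate is $n^{-1/(4k)}$. Finally, we give a stochastic gradient update on the profiled likelihood that reaches the optimal radii of the two-component models in a single pass.
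\end{abstract}

\section{Introduction}
A Gaussian mixture fitted with too many components has singular Fisher information, which slows both estimation and optimization. In the univariate symmetric two-component location-scale model, Dwivedi et al.~\cite{Dwivedi} showed that the optimal radius for the location is $n^{-1/8}$ and that the EM algorithm takes about $n^{3/4}$ iterations to reach it. Ren, Cui, Sanghavi and Ho~\cite{Ren} asked for an algorithm that is both statistically and computationally optimal. Their Exponential Location Update (ELU) eliminates the scale parameter and applies the exponentially growing step sizes of~\cite{HoEGD}. It needs $\OO(\log n)$ passes over the data. Later work obtained nearly linear convergence with exact gradients under fourth-order growth~\cite{DDJ}, including for over-parameterized location mixtures~\cite{WCF}.

For regular models, the usual route to optimal cost is to update the parameter after each observation and then discard that observation. With suitable step sizes and averaging, SGD~\cite{PJ} and online EM~\cite{CM} are asymptotically as accurate as maximum likelihood, for the price of about one batch iteration. There is a reason to expect the same in the over-specified model. Since EM needs only $n^{3/4}$ iterations, $n$ online steps of size $n^{-1/4}$ cover the same ground, and the noise in the singular direction vanishes at the truth. Upper bounds for stochastic gradient methods at degenerate minima are known~\cite{Tadic}, but they do not settle the following question:

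``\textit{Can the step sizes of online EM or SGD be chosen so that a single pass reaches the final statistical radius of a singular model? If not, what radius can it reach?}''

\head{Contribution.} The answer is no already in the univariate model of~\cite{Dwivedi,Ren}, and we find the attainable radius together with its constant. It is $(9/(10n))^{1/10}$ for online EM and $(3/(4n))^{1/12}$ for SGD on the location and the log-scale (Theorem~\ref{thm:main}). The result for online EM holds in every fixed dimension when the covariance matrix is unknown.

Both statements come from one general result, Proposition~\ref{prop:law}. At distance $r$ along the singular directions, a step of size $\eta$ moves the iterate inward by about $a\eta r^{\alpha+1}$. The noise in the \emph{regular} directions moves it outward by about $b\eta^2r^q$. No choice of $\eta$ gains more than $a^2r^{2\alpha+2-q}/(4b)$ per observation, and the best radius is of order
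\[
n^{-1/(2\alpha+1-q)}.
\]
The exponent $q$ belongs to the algorithm and has no counterpart in the batch theory.

The loss can be avoided. If the scale is eliminated as in ELU and the second moment is averaged on its own slower time scale, one pass recovers the radii of~\cite{Ren} at the last iterate (Theorem~\ref{thm:olu}). In the isotropic model this lowers the cost from $\OO(nd\log(n/d))$ to $\OO(nd)$.

\head{Beyond symmetric two-component mixtures:} Theorem~\ref{thm:general} treats SGD in any smooth singular model whose profile loss has a single order of growth. It gives an explicit generic condition under which SGD is polynomially suboptimal. Theorem~\ref{thm:k} treats $k$ Gaussian components, where SGD loses almost half of the exponent as $k$ grows.

\head{Related ideas.} Noise-induced drift along a manifold of equilibria goes back to Katzenberger~\cite{Katz}. For SGD it is known as implicit regularization by the trace of the Hessian~\cite{Blanc,LWA}, and the drift vector in Theorem~\ref{thm:general} has that form. The bias of constant step sizes is studied in~\cite{DDB}, and the attraction of SGD to symmetric configurations in~\cite{Collapse}. Several passes are known to help in some infinite-dimensional regression problems~\cite{PRB}. Our tools are a normal form in the style of Takens~\cite{Takens} and Freedman's exponential supermartingale~\cite{Freedman}. To our knowledge, the new points are that this drift limits the rate of estimation in fixed, well-specified parametric models, and that the limit over step sizes can be computed.

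\head{Organization.} Section~\ref{sec:two} states the results for two components and the general law behind them. Section~\ref{sec:beyond} treats other models, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\head{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a sequence $Y_t$, we put $\Delta Y_t=Y_{t+1}-Y_t$. The symbols $\E_t$ and $\Var_t$ denote the mean and variance given the history before $X_t$ is drawn. Positive constants $c,C$ may change from line to line. They do not depend on $t$ or $n$, but they may depend on the dimension unless we say otherwise.

\section{Two-Component Location-Scale Gaussian Mixtures in One Pass}\label{sec:two}
\subsection{Problem Settings}
The observations $X_t$ are i.i.d.\ from $\N(0,I_d)$, and we fit
\begin{equation}\label{eq:model}
\tfrac12\N(-\theta,\Sigma)+\tfrac12\N(\theta,\Sigma)
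\end{equation}
with $\theta$ and $\Sigma$ unknown. Thus $\theta^*=0$. For $d=1$ this is the model of~\cite{Dwivedi,Ren}. Online EM~\cite{CM} updates the complete-data sufficient statistics:
\begin{equation}\label{eq:oem}
\begin{aligned}
\theta_{t+1}&=(1-\eta_t)\theta_t+\eta_tX_t\tanh(X_t^\top\Sigma_t^{-1}\theta_t),\\
S_{t+1}&=(1-\eta_t)S_t+\eta_tX_tX_t^\top,\qquad \Sigma_t=S_t-\theta_t\theta_t^\top .
\end{aligned}
\end{equation}
For $d=1$ we also consider SGD on $(\theta,\lambda)$, where $\Sigma=e^{2\lambda}$ and $\ell$ is the negative log-likelihood of one observation:
\begin{equation}\label{eq:sgd}
(\theta_{t+1},\lambda_{t+1})=(\theta_t,\lambda_t)-\eta_t\nabla\ell(\theta_t,\lambda_t;X_t).
\end{equation}
Time starts at an index $t_0$, which serves only to make the first steps small. A step-size rule is \emph{$\varepsilon$-admissible} if $0\le\eta_t\le t^{-\varepsilon}$ and $\eta_t$ is chosen before $X_t$ is seen. The rule may use all earlier data, the final sample size, and even the true parameter.

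\head{Insight into online EM:} With $S=I_d$ held fixed, the population EM update is $M(\theta)=\E[X\tanh(X^\top\theta/(1-\|\theta\|^2))]$. For a standard normal $Z$ we have $\E[Z\tanh(sZ)]=s-s^3+2s^5-\frac{17}{3}s^7+\OO(s^9)$. Substituting $s=\|\theta\|/(1-\|\theta\|^2)$ gives
\begin{equation}\label{eq:pop}
M(\theta)=\theta-\tfrac23\|\theta\|^6\theta+\OO(\|\theta\|^9).
\end{equation}
In~\eqref{eq:oem}, however, $S_t$ remembers only about $2/\eta_t$ observations. Heuristically, a short normal sample standardized by its own second moment has negative expected excess kurtosis, and the model explains negative kurtosis by separating its components. We will show that this creates an outward drift $\eta_t^2\|\theta\|^2\theta$, which competes with the weak inward drift in~\eqref{eq:pop}.

\subsection{The statistical radius of online EM and SGD}
\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\varepsilon\in(0,2/5)$. There is $\rho>0$ with the following property. Fix $\delta\in(0,1)$ and an initialization with $0<\|\theta\|\le\rho$ and $\|S-I_d\|\le\|\theta\|/2$ (for SGD, $|\lambda|\le|\theta|$). Then the following hold for all sufficiently large $t_0$.

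(a) (Online EM) For every $\varepsilon$-admissible rule, with probability at least $1-\delta$,
\[
\|\theta_t\|\ge(1-\delta)\Big(\frac{9}{10\,t}\Big)^{1/10}\qquad\text{for all }t\ge t_0 .
\]
For $\eta_t=\frac13(9/(10t))^{2/5}$, with probability at least $1-\delta$, we have $\|\theta_t\|\le(1+\delta)(9/(10t))^{1/10}$ for all large $t$.

(b) (SGD, $d=1$) Both statements hold for~\eqref{eq:sgd}, with the radius $(3/(4t))^{1/12}$ and the step sizes $\eta_t=(12t)^{-1/2}$.
\end{theorem}
We outline the proof in Section~\ref{sec:sketch} and complete it in Appendix~\ref{app:main}. We first comment on the statement.

\head{Comparing to batch algorithms:} For $d=1$, batch EM and ELU reach accuracy $r$ with about $r^{-8}$ observations~\cite{Dwivedi,Ren}. Online EM needs $r^{-10}$ observations and SGD needs $r^{-12}$. The radius $n^{-1/12}$ also appears in~\cite{Ren}, as an intermediate stage of the analysis. For SGD it is final.

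\head{On averaging and early stopping:} The lower bound holds at all times simultaneously, so selecting the best of the first $n$ iterates does not help. For $d=1$ the proof shows that $\theta_t$ keeps its sign. The bound at time $n$ therefore also holds for every convex combination of the iterates up to time $n$, including the Polyak--Ruppert average.

\head{On the step sizes:} The exponent $\varepsilon$ can be arbitrarily small. The optimal decay $t^{-2/5}$ for online EM is not square summable, so it lies outside the range used in the classical theory.

\subsection{Online Location Update algorithm}
Let $\ell_S(\theta;x)$ be the negative log-density of~\eqref{eq:model} with $\Sigma=S-\theta\theta^\top$. In the isotropic model of~\cite{Ren}, $S$ is a scalar and $\Sigma=(S-\|\theta\|^2/d)I_d$. Let $\widehat S_t$ be the average of $X_iX_i^\top$ over $i<t$ (of $\|X_i\|^2/d$ in the isotropic model), with its eigenvalues clipped to $[1/2,2]$. The value $\widehat S_1$ is arbitrary in that range. The \emph{Online Location Update} is
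\begin{equation}\label{eq:olu}
\theta_{t+1}=\Pi\big(\theta_t-\eta_t\nabla\ell_{\widehat S_t}(\theta_t;X_t)\big),\qquad t=1,\dots,n,
\end{equation}
where $\Pi$ projects onto the ball $\|\theta\|\le\rho$, which contains $\theta_1$.

\begin{theorem}\label{thm:olu}
For a sufficiently small $\rho>0$, the following hold for all $n\ge1$.

(a) (Unknown covariance matrix, $d\ge1$) With $\eta_t=t^{-1/4}$, we have $\E\|\theta_{n+1}\|^2\le Cn^{-1/4}$.

(b) (Isotropic model, $d\ge2$) With $\eta_t=(dt)^{-1/2}$, we have $\E\|\theta_{n+1}\|^2\le C(d/n)^{1/2}$. Here $C$ and $\rho$ are universal.

(c) (Unknown separation, $d=1$) Let the data come from~\eqref{eq:model} with any $\theta^*\in[0,\rho]$ and any second moment in $[1/2,2]$. Apply~\eqref{eq:olu} in the variable $w=\theta^4\in[0,\rho^4]$, with $\eta_t=C_0/t$ for a suitable constant $C_0$. Then $\E(\theta_{n+1}^4-(\theta^*)^4)^2\le C/n$, uniformly in the true parameter.
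\end{theorem}
The proof is in Appendix~\ref{app:olu}. Parts (a) and (b) give the radii $n^{-1/8}$ and $(d/n)^{1/4}$ of~\cite{Ren}, without logarithmic factors or early stopping. In the isotropic model the algorithm uses $\OO(nd)$ time and $\OO(d)$ memory. Part (c) gives an error of order $\min\{n^{-1/8},n^{-1/2}(\theta^*)^{-3}\}$, so the gain there does not come from shrinking toward zero. Elimination of the scale is taken from~\cite{Ren}. Here it acts like the parameter orthogonalization of Cox and Reid~\cite{CoxReid}.

\subsection{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}
We study a general recursion driven by i.i.d.\ data,
\begin{equation}\label{eq:sa}
z_{t+1}=z_t+\eta_tH(z_t,X_t,\eta_t),\qquad z=(u,y)\in\R^m\times\R^{m'} .
\end{equation}
We make three standing assumptions.
\begin{itemize}
\item The map $H=(H_u,H_y)$ is smooth in $(z,\eta)$ for $\|z\|\le r_0$ and $0\le\eta\le\eta_0$. On this set, $H$ and each of its derivatives is bounded by a function of $X$ with finite moments of all orders.
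\item The mean field $h(z)=\E H(z,X,0)$ satisfies $h(0)=0$ and $Dh(0)=\mathrm{diag}(0,-A)$, where the eigenvalues of $A$ have positive real parts.
\item For an integer $q\ge0$, all $u$-derivatives of $H_u$ of order less than $q$ vanish on $\{u=0\}$. We say that $H_u$ \emph{vanishes to order $q$}. This is no restriction when $q=0$.
\end{itemize}
The first step is to find a coordinate whose mean motion does not involve the regular variable $y$.

\begin{lemma}\label{lem:normal}
For every $N$ there are polynomial maps $\psi(z)=u+\varphi(u,y)$ and $g:\R^m\to\R^m$ such that
\begin{equation}\label{eq:normal}
D\psi(z)h(z)=-g(\psi(z))+\OO(\|z\|^N).
\end{equation}
The maps $\varphi$ and $g$ have no terms of degree less than two and vanish to order $q$ in $u$, and $\varphi(u,0)=0$. Increasing $N$ only adds terms of higher degree.
\end{lemma}
We always take $N$ large. We call $x=\psi(z)$ the \emph{slow coordinate} and expand its increment as
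\begin{equation}\label{eq:gamma}
\psi(z+\eta H(z,X,\eta))-\psi(z)=\eta\,\Gamma_1(z,X)+\eta^2\,\Gamma_2(z,X)+\OO(\eta^3).
\end{equation}
Here $\Gamma_1=D\psi\,H$ and $\Gamma_2=D\psi\,\partial_\eta H+\frac12D^2\psi[H,H]$, both evaluated at $\eta=0$. Let $\Omega$ be the unit sphere of $\R^m$. If $m=1$, we may instead take $\Omega=\{1\}$.

\begin{definition}[Homogeneous condition]\label{def:hom}
The recursion is homogeneous with exponent $\alpha$ if the lowest-degree part $g_*$ of $g$ has degree $\alpha+1$ and $a(\omega):=\langle g_*(\omega),\omega\rangle>0$ on $\Omega$.
\end{definition}

\begin{definition}[Drift condition]\label{def:drift}
Let $b_*$ be the degree-$q$ Taylor term of $u\mapsto\E\Gamma_2((u,0),X)$. The recursion has an outward drift of order $q$ if $b(\omega):=\langle b_*(\omega),\omega\rangle>0$ on $\Omega$. When $q\le1$, we also require that the degree-$q$ Taylor term of $u\mapsto\Gamma_1((u,0),X)$ vanishes almost surely.
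\end{definition}
Let $a_-,a_+$ and $b_-,b_+$ be the minima and maxima of $a$ and $b$ on $\Omega$, and put
\[
\kappa=\frac1{2\alpha+1-q},\qquad C_-=\Big(\frac{4\kappa b_-}{a_+^2}\Big)^{\kappa},\qquad C_+=\Big(\frac{4\kappa b_+}{a_-^2}\Big)^{\kappa}.
\]

\begin{proposition}\label{prop:law}
Assume both conditions, with $q\le\alpha$. Fix $0<\varepsilon<(\alpha+1-q)\kappa$, with $\varepsilon>\kappa$ if $q=0$. There are $\rho,\beta>0$ with the following property. Fix $\delta\in(0,1)$ and an initialization with $u\ne0$, $u/\|u\|\in\Omega$ and $\|y\|\le\|u\|\le\rho$. Then the following hold for all sufficiently large $t_0$.

(a) For every $\varepsilon$-admissible rule, with probability at least $1-\delta$, for all $t\ge t_0$,
\[
(1-\delta)C_-t^{-\kappa}\le\|u_t\|\le C\|u_{t_0}\|,\qquad \|y_t\|\le C\|u_t\|^\beta ,
\]
and $u_t$ keeps its sign if $m=1$.

(b) For $\eta_t=\frac{a_-}{2b_+}(C_+t^{-\kappa})^{\alpha+1-q}$, with probability at least $1-\delta$, we also have $\|u_t\|\le(1+\delta)C_+t^{-\kappa}$ for all large $t$.
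\end{proposition}

\head{Verifying the two conditions:} The two algorithms have the same flatness but drifts of different orders.
\begin{lemma}\label{lem:verify}
The standing assumptions and both conditions hold with $\alpha=6$, $a\equiv2/3$ and $b\equiv1$ in the following cases:

(a) online EM, with $u=S^{-1}\theta$, $y=S-I_d$ and $q=3$;

(b) the SGD recursion~\eqref{eq:sgd}, with $u=\theta$, $y=\lambda$ and $q=1$.
\end{lemma}
For online EM we get $\kappa=1/10$ and $C_\pm^{10}=9/10$, and $\|\theta_t\|=\|u_t\|(1+\OO(\|u_t\|^\beta))$. For SGD we get $\kappa=1/12$ and $C_\pm^{12}=3/4$. Theorem~\ref{thm:main} thus follows from Proposition~\ref{prop:law} and Lemma~\ref{lem:verify}.

\section{Beyond Symmetric Settings}\label{sec:beyond}
\subsection{General singular models}
Consider a parametric model with negative log-likelihood $\ell(z;X)$ and true parameter $z=0$. Assume that $H=-\nabla\ell$ satisfies the first standing assumption. Let $K(z)=\E[\ell(z;X)-\ell(0;X)]\ge0$, and assume the usual identity $\mathrm{Cov}(\nabla\ell(0;X))=\nabla^2K(0)$. Suppose that this matrix is singular and nonzero. Choose orthonormal coordinates $u$ on its kernel and $y$ on its range. Define the local profile loss and the drift vector by
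\[
K_0(u)=\min_yK(u,y),\qquad b_*=-\tfrac14\nabla_u\,\tr\nabla^2K(0).
\]
A run that leaves the ball $\|z\|\le r_0$ is stopped and counted as not converging.

\begin{theorem}\label{thm:general}
Assume that $c\|u\|^{\alpha+2}\le K_0(u)\le C\|u\|^{\alpha+2}$ near zero and that $b_*\ne0$. Let $\kappa=1/(2\alpha+1)$, $\kappa<\varepsilon<(\alpha+1)\kappa$ and $\delta\in(0,1)$. Then SGD satisfies the following.

(a) (Any rank deficiency) Let $t_0$ be large and let $0\le\eta_t\le t^{-\varepsilon}$ be deterministic. For Lebesgue-almost every initialization, with probability at least $1-\delta$, there is no $\gamma>\kappa$ for which $\|z_t\|=\OO(t^{-\gamma})$.

(b) (Rank deficiency one) Orient $u$ so that $b_*>0$, and write $K_0'(u)=au^{\alpha+1}+\OO(|u|^{\alpha+2})$. Then Proposition~\ref{prop:law} applies with $q=0$ and $\Omega=\{1\}$. From the initializations allowed there, the best radius over all $\varepsilon$-admissible rules is asymptotically $(4\kappa b_*/(a^2t))^{\kappa}$.
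\end{theorem}
The proof is in Appendix~\ref{app:general}. The profile loss is of order $1/n$ at radius $n^{-1/(\alpha+2)}$, which for rank deficiency one is the classical rate of maximum likelihood~\cite{RCBR}. Since $\alpha\ge2$, the exponent $\kappa$ is strictly smaller than $1/(\alpha+2)$.

\head{On the condition $b_*\ne0$:} The substitution $y=(1+\langle c,u\rangle)\tilde y$, with $c\in\R^m$, preserves $K_0$ and the Fisher information at the truth. It changes $b_*$ by $-\frac12\tr(\nabla^2K(0))\,c$. So exactly one member of this family of parametrizations has $b_*=0$. A symmetry can force $b_*=0$, and then a drift of higher order may take over, as in Theorem~\ref{thm:main}(b).

As an example, let $X$ be bivariate normal with mean $(y(1+u),u^2)$ and identity covariance. Then $\alpha=2$, $a=2$ and $|b_*|=1/2$. The radius in part (b) is $(10n)^{-1/5}$, while maximum likelihood attains $n^{-1/4}$.

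\subsection{Gaussian mixtures with $k$ components}
A drift can also point inward. This helps at the singular point but hurts at nearby parameters. Let $k\ge2$, and let $\pi_j$ and $\xi_j$ be the weights and nodes of the $k$-point Gauss quadrature for $\N(0,1)$, which matches all moments of order less than $2k$. We fit $p=\sum_j\pi_j\N(\mu_j,\sigma^2)$ by SGD, scaling the location gradients by the weights as EM does:
\begin{equation}\label{eq:sgdk}
\Delta\mu_j=\frac{\eta_t}{\pi_j}\,\partial_{\mu_j}\log p(X_t),\qquad \Delta\sigma^2=\eta_t\,\partial_{\sigma^2}\log p(X_t).
\end{equation}
Let $G_r=\sum_j\pi_j\N(r\xi_j,1-r^2)$. Its locations have standard deviation $r$ under the weights $\pi$.

\begin{theorem}\label{thm:k}
There is $c_0>0$ such that the following holds for every $\varepsilon>0$. Let $r=c_0n^{-1/(8k-4)}$, draw the data from $G_r$, and start~\eqref{eq:sgdk} at $G_{r/4}$. For every rule that chooses $\eta_t\in[0,n^{-\varepsilon}]$ before seeing $X_t$, with probability tending to one, the fitted locations have standard deviation at most $r/2$ throughout the first $n$ steps.
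\end{theorem}
The proof is in Appendix~\ref{app:k}. The run starts with the correct weights, mean, variance and shape, yet its Wasserstein error stays at least of order $n^{-1/(8k-4)}$. The minimax rate is $n^{-1/(4k)}$, and a moment estimator attains it in one pass~\cite{WuYang}. Unlike Theorem~\ref{thm:main}, this result concerns a particular warm start, and we do not prove a matching upper bound.

\section{Conclusion}\label{sec:conclusion}
In singular models a stochastic recursion has a statistical radius of its own, which can be polynomially larger than that of its batch version. We computed this radius for online EM and SGD in over-specified location-scale mixtures, and for generic SGD at singularities of rank deficiency one. In the two-component models, profiling the scale and separating the two time scales restores the optimal radius at the cost of one pass. Our results are local. Their global versions remain open, as does the exact radius when the singular directions have several orders of flatness.

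\appendix
\begin{center}
{\bf\Large Supplement}
\end{center}
Appendix~\ref{app:main} proves the results used for Theorem~\ref{thm:main}, Appendix~\ref{app:olu} proves Theorem~\ref{thm:olu}, and Appendix~\ref{app:beyond} proves the results of Section~\ref{sec:beyond}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:normal}}
Start from $\psi=u$ and $g=0$, so that the defect $F=D\psi\,h+g\circ\psi$ equals $h_u=\OO(\|z\|^2)$. Suppose that $F=\OO(\|z\|^j)$ with $j\ge2$, and let $F_j$ be its Taylor term of degree $j$. Put
\[
g_j(u)=-F_j(u,0),\qquad \varphi_j(u,y)=\int_0^\infty\big[F_j(u,e^{-sA}y)-F_j(u,0)\big]\,ds .
\]
Then $\varphi_j$ is homogeneous of degree $j$, $\varphi_j(u,0)=0$, and $D_y\varphi_j\,Ay=F_j(u,y)-F_j(u,0)$. Adding $\varphi_j$ to $\psi$ and $g_j$ to $g$ changes $F$ by
\[
-D_y\varphi_j\,Ay+g_j(u)+\OO(\|z\|^{j+1})=-F_j+\OO(\|z\|^{j+1}).
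\]
If $\varphi$ and $g$ vanish to order $q$ in $u$, then so does $F=D_u\psi\,h_u+D_y\varphi\,h_y+g\circ\psi$, and hence so do $\varphi_j$ and $g_j$. Induction on $j$ proves the lemma. \qed

\subsection{A barrier lemma}
\begin{lemma}\label{lem:barrier}
Let $Y_t\in[-\infty,\infty)$ be adapted with $Y_{t_0}\le0$, let $T$ be a stopping time, and let $D,\iota>0$. Suppose that for $t<T$:

(i) if $Y_t\le0$, then $Y_{t+1}\le D/2$;

(ii) if $0<Y_t\le D$, then $|\Delta Y_t-\E_t\Delta Y_t|\le t^{-\iota}$ and $\Var_t(\Delta Y_t)\le-t^{-\iota}\,\E_t\Delta Y_t$.

\noindent Then $\mathbb P(Y_t>D\text{ for some finite }t\le T)\le\sum_{s\ge t_0}\exp(-Ds^\iota/2)$, which tends to zero as $t_0\to\infty$.
\end{lemma}
\begin{proof}
Fix $s$ and put $\nu=s^\iota$. Since $e^v\le1+v+v^2$ for $|v|\le1$, in case (ii) and for $t\ge s$ we have
\[
\E_te^{\nu\Delta Y_t}\le\exp\big(\nu\,\E_t\Delta Y_t+\nu^2\Var_t(\Delta Y_t)\big)\le1.
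\]
So $e^{\nu Y_t}$, started at time $s$ and stopped at $T$ or when $Y$ leaves $(0,D]$, is a supermartingale. From $Y_s\in(0,D/2]$, it exits above $D$ with probability at most $e^{-\nu D/2}$. By (i), a first passage above $D$ ends an excursion that began in $(0,D/2]$ at some time $s$. Sum over $s$.
\end{proof}
We call $D$ the \emph{height} and $\{0<Y_t\le D\}$ the \emph{layer}.

\subsection{Proof of Proposition~\ref{prop:law}}
Choose $\beta\in(0,1]$ with $2\beta\kappa<\varepsilon$, and with $\beta>1/2$ if $q=0$. Put $\beta'=2\beta-1$ if $q=0$ and $\beta'=\beta$ otherwise. Fix $N$ with $N\beta\ge\alpha+3$, and fix $0<\iota<\min\{\varepsilon/4,\ \varepsilon-2\beta\kappa,\ \kappa\beta'\}$. Shrink $r_0$ so that $(x,y)$ is a bi-Lipschitz coordinate system on $\|z\|\le r_0$. Let $P\succ0$ solve $A^\top P+PA=I$. We may assume $\delta\le1/3$, and it suffices to prove the claims with a fixed multiple of $\delta$ in place of $\delta$.

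\head{Truncation:} Since $\psi$ is a polynomial, there is a function $W(X)\ge1$ with all moments finite that bounds $H$, the left side of~\eqref{eq:gamma}, and their derivatives up to order $q+4$. The event
\[
\mathcal T=\{W(X_t)\le t^\iota\text{ for all }t\ge t_0\}
\]
has probability tending to one as $t_0\to\infty$. We condition on it. The observations remain independent. At time $t$, the mean of any function bounded by $W^2$ changes by $\OO(t^{-j})$ for every $j$. These errors are absorbed in the remainders below.

\head{One-step estimates:} Write $\varrho=\|x\|$. Let $T$ be the first time at which one of the following fails:
\begin{equation}\label{eq:region}
\|z_t\|\le r_0,\qquad \frac{x_t}{\varrho_t}\in\Omega,\qquad e^{-2\delta}C_-t^{-\kappa}\le\varrho_t\le e\varrho_{t_0},\qquad y_t^\top Py_t\le4e\|P\|\varrho_t^{2\beta}.
\end{equation}
All of them hold at $t_0$ if $\rho$ is small and $t_0$ is large. For $t<T$, dropping the index $t$, we have
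\begin{equation}\label{eq:small}
\|z\|\le C\varrho^\beta,\qquad \|u-x\|\le C\varrho^{1+\beta'},\qquad \eta\varrho^{-2\beta}\le Ct^{-(\varepsilon-2\beta\kappa)} .
\end{equation}
The middle bound uses $\|\varphi\|\le C\|z\|^2$ when $q=0$ and $\|\varphi\|\le C\|u\|\|y\|$ when $q\ge1$.

The left side of~\eqref{eq:gamma} vanishes to order $q$ in $u$. Hence $\Gamma_1$ and $\Gamma_2$ are $\OO(W\varrho^q)$, and the remainder in~\eqref{eq:gamma} is $\OO(W\eta^3\varrho^q)$. When $q\le1$, the last requirement of Definition~\ref{def:drift} improves the first bound to $\Gamma_1=\OO(W\varrho^q\|z\|)$. In every case, these bounds and~\eqref{eq:small} give
\begin{equation}\label{eq:jump}
\|\Delta x\|^2\le CW^2\eta^2\varrho^{q+1+\beta'},\qquad \frac{\|\Delta x\|}{\varrho}+\frac{\|\Delta y\|}{\varrho^\beta}\le CW\eta\varrho^{-\beta}\le Ct^{\iota-\varepsilon/2}.
\end{equation}
By~\eqref{eq:normal}, $\E_t\Gamma_1=-g_*(x)+\OO(\varrho^{\alpha+2})$. By the definition of $b_*$, $\E_t\Gamma_2=b_*(x)+\OO(\varrho^{q+\beta'})$. Also $\Delta\log\varrho=\langle x,\Delta x\rangle/\varrho^2+\OO(\|\Delta x\|^2/\varrho^2)$. With $\omega=x/\varrho$, we obtain
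\begin{align}
\E_t\Delta\log\varrho&=-\eta\varrho^\alpha\big(a(\omega)+\OO(\varrho^{\beta'})\big)+\eta^2\varrho^{q-1}\big(b(\omega)+\OO(\varrho^{\beta'})\big),\label{eq:mean}\\
\Var_t(\Delta\log\varrho)&\le C\eta^2\varrho^{q-1+\beta'} .\label{eq:var}
\end{align}
We take $\rho$ so small that the two brackets in~\eqref{eq:mean} are at least $a_-/2$ and $b_-/2$.

We now apply Lemma~\ref{lem:barrier} to four processes. For each of them, condition (i) and the bound on the increments in (ii) follow from~\eqref{eq:jump} when $t_0$ is large. It remains to compare the mean and the variance in the layer.

\head{Bound for the regular variable:} Take $Y=\log\big(y^\top Py/(4\|P\|\varrho^{2\beta})\big)$, with height $1$. In the layer, $\|y\|$ is of order $\varrho^\beta$, so $h_y(z)=-Ay+\OO(\|y\|^2)$. By concavity of the logarithm,
\[
\E_t\Delta\log(y^\top Py)\le\frac{\E_t\Delta(y^\top Py)}{y^\top Py}\le-c\eta+C\eta^2\varrho^{-2\beta}.
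\]
By~\eqref{eq:mean}, $-\E_t\Delta\log\varrho\le C\eta\varrho^\alpha$. Thus $\E_t\Delta Y\le-c\eta/2$ for small $\rho$ and large $t_0$. The variance is at most $C\eta^2\varrho^{-2\beta}\le C\eta\,t^{-(\varepsilon-2\beta\kappa)}$, so (ii) holds.

\head{Upper barrier for the slow coordinate:} Take $Y=\log(\varrho/\varrho_{t_0})$, with height $1$. In the layer, $\varrho$ is comparable to the fixed number $\varrho_{t_0}$. For large $t_0$, the mean is at most $-c\eta$ and the variance is at most $C\eta^2\le C\eta t^{-\varepsilon}$, with constants depending on the initialization. So (ii) holds.

\head{Lower barrier for the slow coordinate:} Take $Y=-\delta-\log(\varrho t^\kappa/C_-)$, with height $\delta$. In the layer, $\varrho\le e^{-\delta}C_-t^{-\kappa}$. Choose $\zeta\in(0,1/2)$ so small that $(1+\zeta)^2e^{-\delta/\kappa}<1-2\zeta$. For large $t_0$, equation~\eqref{eq:mean} gives
\begin{align*}
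\E_t\Delta\log\varrho&\ge-(1+\zeta)a_+\eta\varrho^\alpha+(1-\zeta)b_-\eta^2\varrho^{q-1}\\
&\ge\zeta b_-\eta^2\varrho^{q-1}-\frac{(1+\zeta)^2a_+^2}{4(1-2\zeta)b_-}\,\varrho^{2\alpha+1-q}\\
&\ge\zeta b_-\eta^2\varrho^{q-1}-\frac{(1+\zeta)^2e^{-\delta/\kappa}}{1-2\zeta}\cdot\frac{\kappa}{t}.
\end{align*}
The second line minimizes a quadratic in $\eta$, so it is valid whatever the rule does. For large $t_0$, the quantity subtracted in the last line is at most $\kappa\log(1+1/t)$. Hence $\E_t\Delta Y\le-\zeta b_-\eta^2\varrho^{q-1}$. By~\eqref{eq:var}, the variance is at most $Ct^{-\kappa\beta'}\eta^2\varrho^{q-1}$, so (ii) holds.

\head{Proof of part (a):} With probability tending to one as $t_0\to\infty$, uniformly over the rules, none of these three processes exceeds its height up to time $T$. Suppose that $T$ is finite on this event. Then the last two conditions in~\eqref{eq:region} hold at time $T$. The first two hold as well, by~\eqref{eq:small} and~\eqref{eq:jump}; in particular, for $m=1$ one step cannot change the sign of $x$. This contradicts the definition of $T$, so $T=\infty$. The bound on $\|u-x\|$ in~\eqref{eq:small} now turns~\eqref{eq:region} into part (a).

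\head{Proof of part (b):} The stated step sizes are admissible for large $t_0$. Put $Z_t=\log(\varrho_tt^\kappa/C_+)$. Direct substitution gives
\[
a_-\eta\varrho^\alpha=\frac{2\kappa}{t}e^{\alpha Z},\qquad b_+\eta^2\varrho^{q-1}=\frac\kappa te^{(q-1)Z}.
\]
Since $\alpha\ge\max\{1,q\}$, equation~\eqref{eq:mean} shows that for $Z\ge\delta$,
\[
\E_t\Delta Z\le\frac\kappa te^{\alpha Z}\big(-2+2e^{-Z}+C\varrho^{\beta'}\big)\le-\frac{\kappa\delta}{t}e^{\alpha Z}.
\]
The last step uses that $\rho$ is small when $Z\ge1$, and that $\varrho\le Ct^{-\kappa}$ when $Z<1$. Apply Lemma~\ref{lem:barrier} with height $\delta$ to
\[
Y_t=Z_t-\max\big\{\delta,\ Z_{t_0}-\tfrac12\kappa\delta\log(t/t_0)\big\}.
\]
In the layer, the mean increment is at most $-\kappa\delta e^{\alpha Z}/(2t)$. By~\eqref{eq:var}, the variance is at most $Ce^{\alpha Z}t^{-1-\kappa\beta'}$. So (ii) holds, and with high probability $Z_t\le2\delta$ for all large $t$. This proves part (b). \qed

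\subsection{Proof of Lemma~\ref{lem:verify}}
\subsubsection{Online EM}
Put $u=S^{-1}\theta$ and $y=S-I_d$. By the Sherman--Morrison formula, $\Sigma^{-1}\theta=u/(1-u^\top Su)$. Define the residual
\[
R=\tanh\Big(\frac{X^\top u}{1-u^\top Su}\Big)-X^\top u=(u^\top Su)(X^\top u)-\tfrac13(X^\top u)^3+\OO(\|u\|^5).
\]
Equation~\eqref{eq:oem} gives $S_{t+1}(u_{t+1}-u_t)=\eta_tX_tR$. The same formula applied to $S_{t+1}$ shows that online EM has the form~\eqref{eq:sa} with
\[
H_u=\frac{S^{-1}XR}{1-\eta+\eta X^\top S^{-1}X},\qquad H_y=XX^\top-I_d-y .
\]
For $\eta\le1/2$ and small $z$, all derivatives are bounded by polynomials in $\|X\|$. Moreover $H_u$ vanishes to order $3$, and
\[
h_u=(u^\top yu)(I_d+y)^{-1}u+\OO(\|u\|^5),\qquad h_y=-y.
\]
So the standing assumptions hold with $A=I$ and $q=3$.

\head{Homogeneous condition:} At $y=0$ we have $\psi=u$, $D_u\psi=I$, $h_y=0$ and $h_u=M(u)-u$. Equations~\eqref{eq:normal} and~\eqref{eq:pop} give $g_*(u)=\frac23\|u\|^6u$.

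\head{Drift condition:} Let $\varphi^{(3)}$ be the part of $\varphi$ that is cubic in $u$. The terms of~\eqref{eq:normal} that are cubic in $u$ say that $D_y\varphi^{(3)}[y]=(u^\top yu)(u-yu)+\OO(\|u\|^3\|y\|^3)$. Therefore
\[
\varphi^{(3)}=(u^\top yu)\big(u-\tfrac12yu\big)+\OO(\|u\|^3\|y\|^3).
\]
Set $y=0$ and $B=XX^\top-I_d$. Rotate so that $u=\|u\|e_1$, and let $X^{(1)}=X^\top e_1$. Every term of $D^2\psi[H,H]$ that involves $H_u$ is $\OO(\|u\|^5)$. The cubic part of $\Gamma_2$ is thus
\[
\tfrac13\|u\|^3\big((X^{(1)})^3-3X^{(1)}\big)(\|X\|^2-1)X-\tfrac12(u^\top Bu)Bu ,
\]
where the first term comes from $\partial_\eta H_u$. For a standard normal $Z$ we have $\E[Z(Z^3-3Z)]=0$, $\E[Z^3(Z^3-3Z)]=6$ and $\E(Z^2-1)^2=2$. The two terms therefore have means $2\|u\|^2u$ and $-\|u\|^2u$. Hence $b_*(u)=\|u\|^2u$.

\subsubsection{Stochastic gradient descent}
With $\Theta=\tanh(X\theta e^{-2\lambda})$, the components of $H=-\nabla\ell$ are
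\begin{align*}
H_\theta&=e^{-2\lambda}(X\Theta-\theta)=\theta e^{-2\lambda}(X^2e^{-2\lambda}-1)+\OO(|\theta|^3),\\
H_\lambda&=e^{-2\lambda}(X^2+\theta^2-2\theta X\Theta)-1=X^2e^{-2\lambda}-1+\OO(\theta^2).
\end{align*}
The standing assumptions hold with $A=2$ and $q=1$.

\head{Homogeneous condition:} On the curve $e^{2\lambda}=1-\theta^2$, equation~\eqref{eq:pop} gives $h_\theta=-\frac23\theta^7+\OO(|\theta|^9)$ and $h_\lambda=-2\theta h_\theta$. Evaluating~\eqref{eq:normal} on this curve gives $g_*(\theta)=\frac23\theta^7$.

\head{Drift condition:} Write $\psi=\theta\Phi(\lambda)+\OO(\theta^2)$, with $\Phi(0)=1$. The terms of~\eqref{eq:normal} that are linear in $\theta$ give $\Phi'=-e^{-2\lambda}\Phi$ up to high order. Thus $\Phi'(0)=-1$ and $\Phi''(0)=3$. At $\lambda=0$, the linear part of $\Gamma_1$ is $\theta(X^2-1)(1+\Phi'(0))=0$, as required. The linear part of $\Gamma_2$ is $\theta(X^2-1)^2(\Phi'(0)+\frac12\Phi''(0))$, which has mean $\theta$. Hence $b_*(\theta)=\theta$. \qed

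\section{Proof of Theorem~\ref{thm:olu}}\label{app:olu}
Write $U_t=\nabla\ell_{\widehat S_t}(\theta_t;X_t)$. Suppose that for some $\alpha\ge2$ and $\nu\ge1$,
\begin{equation}\label{eq:olucond}
\E_t\langle U_t,\theta_t\rangle\ge c\|\theta_t\|^{\alpha+2}-R_t,\qquad \E R_t\le\frac{C\nu}t,\qquad \E_t\|U_t\|^2\le C\nu\|\theta_t\|^\alpha .
\end{equation}
Put $r_t=(\nu/t)^{2/(\alpha+2)}$ and $\eta_t=r_t/\nu$, so that $\eta_tr_t^{\alpha/2}=1/t$. The projection does not increase the norm, so
\[
\E_t\|\theta_{t+1}\|^2\le\|\theta_t\|^2-2c\eta_t\|\theta_t\|^{\alpha+2}+2\eta_tR_t+C\eta_tr_t\|\theta_t\|^\alpha .
\]
Young's inequality gives $Cr_t\|\theta\|^\alpha+r_t^{\alpha/2}\|\theta\|^2\le2c\|\theta\|^{\alpha+2}+C'r_t^{1+\alpha/2}$. Therefore
\[
\E\|\theta_{t+1}\|^2\le(1-1/t)\,\E\|\theta_t\|^2+Cr_t/t .
\]
Multiplying by $t$ and summing gives $n\,\E\|\theta_{n+1}\|^2\le C\sum_{t\le n}r_t\le2Cnr_n$. For parts (a) and (b), it remains to verify~\eqref{eq:olucond}.

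\head{Proof of part (a):} The characteristic function of the model at frequency $\xi$ is
\[
e^{-\xi^\top S\xi/2}\,e^{(\theta^\top\xi)^2/2}\cos(\theta^\top\xi)=e^{-\xi^\top S\xi/2}\big(1-(\theta^\top\xi)^4/12+\cdots\big).
\]
Hence the $\theta$-derivatives of $\ell_S$ of orders one to three vanish at $\theta=0$, for every $S$. All derivatives of $\ell_S$ are bounded by polynomials in $\|x\|$. So $\nabla\ell_S$ and its derivative in $S$ are bounded by $\|\theta\|^3$ times such a polynomial. This gives the last bound in~\eqref{eq:olucond}, with $\alpha=6$ and $\nu=1$.

At $S=I_d$, the population loss depends only on $\|\theta\|$. Direct differentiation shows that its gradient is $(1+\|\theta\|^2)(1-\|\theta\|^2)^{-2}(\theta-M(\theta))$. By~\eqref{eq:pop}, for small $\rho$,
\[
\E_t\langle U_t,\theta_t\rangle\ge\tfrac12\|\theta_t\|^8-C\|\theta_t\|^4\|\widehat S_t-I_d\|\ge\tfrac14\|\theta_t\|^8-C\|\widehat S_t-I_d\|^2 .
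\]
Since $\E\|\widehat S_t-I_d\|^2\le C/t$, condition~\eqref{eq:olucond} holds.

\head{Proof of part (b):} Put $v=\|\theta\|^2$, $\sigma^2=\widehat S_t-v/d\in[1/4,2]$ and $\Theta=\tanh(X^\top\theta/\sigma^2)$. Then
\[
U=-\frac{X\Theta}{\sigma^2}+\frac{\|X\|^2+v-2\Theta X^\top\theta}{d\sigma^4}\,\theta .
\]
Since $|\Theta|\le|X^\top\theta|/\sigma^2$, we have $\E_t\|U\|^2\le Cdv$. Stein's identity gives $\E_t[X\Theta]=\sigma^{-2}(1-v\sigma^{-4}+\OO(v^2))\theta$. It follows that
\[
\E_t\langle U,\theta\rangle=\frac{v^2}{\sigma^4}\Big[\Big(1-\frac1d\Big)\sigma^{-4}+\frac{(\sigma^{-2}-1)^2}{d}+\OO(v)\Big]\ge cv^2
\]
for $d\ge2$ and small $\rho$. All constants are universal. So~\eqref{eq:olucond} holds with $\alpha=2$, $\nu=d$ and $R_t=0$.

\head{Proof of part (c):} By the proof of part (a), the score $J_{w,S}=\partial_w\ell_S=\partial_\theta\ell_S/(4\theta^3)$ extends continuously to $w=0$ and is bounded by a polynomial in $|x|$. At $w=0$ it is a nonzero multiple of the fourth Hermite polynomial in $x/\sqrt S$. Let $\E_{w,S}$ denote expectation under the model. For small $\rho$, continuity gives $\E_{w',S}[J_{w,S}J_{w',S}]\ge c$ for all $w,w'\in[0,\rho^4]$ and $S\in[1/2,2]$. Since $\E_{w,S}J_{w,S}=0$,
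\[
\E_{w^*,S^*}J_{w,S}=\int_{w^*}^{w}\E_{w',S}[J_{w,S}J_{w',S}]\,dw'+\OO(|S-S^*|).
\]
Thus $(w-w^*)\,\E_{w^*,S^*}J_{w,S}\ge\frac c2(w-w^*)^2-C(S-S^*)^2$. With $C_0=2/c$, the mean squared error $e_t=\E(w_t-w^*)^2$ satisfies $e_{t+1}\le(1-2/t)e_t+C/t^2$. Multiplying by $t(t-1)$ and summing gives $e_{n+1}\le C/n$. \qed

\section{Proofs for Section~\ref{sec:beyond}}\label{app:beyond}
\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Here $h=-\nabla K$, $A=\nabla_y^2K(0)\succ0$ and $q=0$. The score at the truth has covariance $\mathrm{diag}(0,A)$. Hence $\Gamma_1(0,X)=H_u(0,X)=0$ almost surely.

The minimizer in the definition of $K_0$ is $y_0(u)=\OO(\|u\|^2)$, and $h(u,y_0(u))=(-\nabla K_0(u),0)$. Evaluating~\eqref{eq:normal} at this point shows that $g$ and $\nabla K_0$ have the same leading term, of degree $\alpha+1$.

Let $\frac12y^\top Q_iy$ be the part of $\psi_i$ that is quadratic in $y$ and free of $u$. Equation~\eqref{eq:normal} gives $Q_iA+AQ_i=-\partial_{u_i}\nabla_y^2K(0)$. The $i$th entry of $\E\Gamma_2(0,X)$ is therefore
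\[
\tfrac12\tr(Q_iA)=-\tfrac14\partial_{u_i}\tr\nabla_y^2K(0).
\]
The nonnegative function $K(u,0)$ has no quadratic term, so it has no cubic term either. Hence $\E\Gamma_2(0,X)$ is the vector $b_*$ in the theorem. For $m=1$ this verifies both conditions and proves part (b).

For part (a), condition on the event $\mathcal T$ from the proof of Proposition~\ref{prop:law}, and draw the initialization uniformly from the ball $\|z\|\le r_0$. Fix $\gamma\in(\kappa,\varepsilon)$ and let
\[
E_s=\{\|z_t\|\le t^{-\gamma}\text{ for all }t\ge s\}.
\]
By Fubini's theorem and a countable union over $s$ and $\gamma$, it suffices to show that every $E_s$ has probability zero.

Suppose not. Let $N_s$ be the set of points from which the recursion, started at time $s$, satisfies $E_s$ with probability greater than $3/4$. By L\'evy's zero--one law and the Markov property, $\mathbb P(z_s\in N_s)>0$ for all large $s$. On $\mathcal T$, each update is a local diffeomorphism, so the law of $z_s$ is absolutely continuous. Hence $N_s$ has positive Lebesgue measure for all large $s$.

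\head{The step sizes must be small:} While $\|z_t\|\le t^{-\gamma}$, equations~\eqref{eq:normal} and~\eqref{eq:gamma} give
\[
\E_t\Delta x_t=\eta_t^2(b_*+o(1))+\OO(\eta_tt^{-\gamma(\alpha+1)}),\qquad \E_t\|\Delta x_t\|^2\le C\eta_t^2t^{-2\gamma}.
\]
Put $V_s=\sum_{s\le t<2s}\eta_t^2$. Start from a point of $N_s$ and sum these increments over $s\le t<2s$, stopping if the bound on $\|z_t\|$ fails. With probability at least $1/2$, the event $E_s$ holds and the martingale part is at most $Cs^{-\gamma}\sqrt{V_s}$. Together with the Cauchy--Schwarz inequality, this gives the deterministic bound
\[
\tfrac12\|b_*\|V_s\le Cs^{-\gamma}+C\big(s^{1/2-\gamma(\alpha+1)}+s^{-\gamma}\big)\sqrt{V_s}.
\]
Since $\gamma(2\alpha+1)>1$, we get $V_s\le Cs^{-\gamma}$. Then $\sum_{s\le t<2s}\eta_tt^{-\gamma\alpha}\le Cs^{(1-\gamma(2\alpha+1))/2}$. Summing over dyadic $s$ yields
\begin{equation}\label{eq:summable}
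\sum_t\big(\eta_t^2+\eta_tt^{-\gamma\alpha}\big)<\infty .
\end{equation}

\head{Small step sizes cannot merge two runs:} Since $N_s$ has positive measure, it contains two distinct points with the same $y$. Run the recursion from both, with the same data. Let $(\hat x_t,\hat y_t)$ be the difference of the two runs, and put $L=\|\hat x_s\|>0$. Stop when either run violates $\|z_t\|\le t^{-\gamma}$ or when $\|(\hat x_t,\hat y_t)\|>2L$. Before that time,
\[
\Delta\hat x_t=\OO\big((\eta_tt^{-\gamma\alpha}+\eta_t^2)L\big)+\Delta M_t,\qquad \Delta\hat y_t=-\eta_tA\hat y_t+\OO(\eta_tt^{-\gamma}L)+\Delta M'_t .
\]
Here $M$ and $M'$ are martingales started at zero, whose increments have second moments $\OO(\eta_t^2L^2)$. We used that the derivative of $D\psi\,h$ is $\OO(\|z\|^\alpha)$.

By~\eqref{eq:summable} and Doob's inequality, with probability at least $3/4$ both stopped martingales stay below $o(1)L$, where $o(1)$ refers to $s\to\infty$. On this event $\|\hat x_t-\hat x_s\|=o(1)L$. The process $\hat y_t-M'_t$ starts at zero. At each step it is multiplied by the contraction $I-\eta_tA$ and perturbed by $\eta_t\,o(1)L$. So $\|\hat y_t\|=o(1)L$ as well, and the difference never exceeds $2L$.

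Both runs satisfy $E_s$ with probability greater than $1/2$. Hence, with positive probability, both converge to zero while $\|\hat x_t\|\ge L/2$ for all $t$. This contradiction proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:k}}\label{app:k}
Index the steps by $n\le t<2n$, so that Lemma~\ref{lem:barrier} applies with $t_0=n$. Condition on $|X_t|\le\log n$ for all these $t$. This changes all probabilities and means below by less than any power of $1/n$. Put
\[
\bar\mu=\sum_j\pi_j\mu_j,\qquad e_j=\mu_j-\bar\mu,\qquad v=\sum_j\pi_je_j^2,\qquad s=\sigma^2+v,
\]
and let $y=(\bar\mu,s-1)$ and $Z=(X-\bar\mu)/\sqrt s$. Initially $y=0$ and $v=r^2/16$. Fix a small constant $\rho$. Let $T$ be the first time at which $\|y\|>\rho$ or $v>r^2/4$, capped at $2n$. All estimates below are for $t<T$.

\head{A slow coordinate:} Expanding~\eqref{eq:sgdk} in $e=(e_1,\dots,e_k)$ gives
\begin{equation}\label{eq:kexp}
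\Delta e_j=\eta\Big(e_j\frac{Z^2-1}{s}+\OO(v)\Big),\qquad \Delta y=\eta\Big(\frac{Z}{\sqrt s},\ \frac{Z^2-1}{2s}\Big)+\OO(\eta v),
\end{equation}
where the constants grow at most polynomially in $|Z|$. Let $\mathcal D=\sum_je_j\partial_{\mu_j}-2v\,\partial_{\sigma^2}$. This vector field dilates $e$ and keeps $\bar\mu$ and $s$ fixed. For $V=\log v-4\sigma^2$, Taylor's formula in $\eta$ and~\eqref{eq:kexp} give
\begin{equation}\label{eq:V}
\Delta V=\frac{2\eta}{v}\,\mathcal D\log p(X)-\eta^2\frac{(Z^2-1)^2}{s^2}+\OO(\eta^2r+\eta^3).
\end{equation}
For small $\rho$ and large $n$, the last two terms have total mean at most $-\frac32\eta^2$. This is the inward drift.

\head{Mean of the first-order term:} Let $\phi$ be the density of $\N(\bar\mu,s)$, let $p^*$ be the density of $G_r$, and let $\mathsf h_i=\mathsf h_i(Z)$ be the orthonormal Hermite polynomials. Under $p$, the characteristic function of $Z$ is the standard normal one times a function of the product of the frequency and $e$. Hence the Taylor term of degree $i$ in $e$ of $p/\phi$ has the form $c_i\mathsf h_i$, where $c_i$ is homogeneous of degree $i$ in $e$. We have $c_1=c_2=0$. For $G_r$, all such coefficients with $1\le i<2k$ vanish, by the quadrature property. Therefore
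\begin{gather*}
\frac p\phi=1+\sum_{i=3}^{2k-1}c_i\mathsf h_i+\OO(r^{2k}),\qquad \frac{\mathcal Dp}\phi=\sum_{i=3}^{2k-1}i\,c_i\mathsf h_i+\OO(r^{2k}),\\
\frac{p^*}\phi=1-\bar\mu\,\mathsf h_1-\frac{s-1}{\sqrt2}\,\mathsf h_2+\OO(\|y\|^2+r^{2k}).
\end{gather*}
For small $\rho$ and $r$, the constants in these remainders and the ratio $\phi/p$ are bounded by $Ce^{Z^2/20}$. So all the integrals below converge uniformly.

Put $\chi=(\sum_ic_i^2)^{1/2}\le Cr^3$. Since $\int\mathcal Dp=0$,
\[
\E_t\,\mathcal D\log p(X)=\int\frac{\mathcal Dp}{\phi}\cdot\frac\phi p\cdot\frac{p^*-p}{\phi}\,\phi .
\]
Replacing $\phi/p$ by one changes this by $\OO((\chi+r^{2k})^2(\rho+r^3))$. The terms in $\mathsf h_1$ and $\mathsf h_2$ then contribute nothing, because $\mathcal D$ preserves the mean and the variance. What remains is
\[
-\sum_ii\,c_i^2+\OO\big((\chi+r^{2k})(\|y\|^2+r^{2k})\big).
\]
Since $\sum_ii\,c_i^2\ge3\chi^2$, we conclude that
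\begin{equation}\label{eq:Dmean}
\E_t\,\mathcal D\log p(X)\le-2\chi^2+Cr^{4k}+Cr^3\|y\|^2 .
\end{equation}
The same expansion gives $\E_t(\mathcal D\log p(X))^2\le Cr^6$.

The first-order part of $\Delta y$ is also a linear combination of scores, so its mean equals its integral against $p^*-p$. Using~\eqref{eq:kexp}, we find
\[
\E_t\Delta y=-\eta\Big(\bar\mu,\frac{s-1}2\Big)+\eta\,\OO\big((\rho+r^2)\|y\|+\chi+r^{2k}\big)+\OO(\eta^2),
\]
and consequently
\begin{equation}\label{eq:ymean}
\E_t\Delta\|y\|^2\le-\tfrac12\eta\|y\|^2+C\eta(\chi^2+r^{4k})+C\eta^2 .
\end{equation}

\head{Barriers:} First apply Lemma~\ref{lem:barrier} to $\|y\|^2-\rho^2/2$, with height $\rho^2/2$. By~\eqref{eq:ymean}, the mean increment in the layer is at most $-c\eta$, and the variance is at most $C\eta^2$. Next apply it, with height $1/2$, to
\[
Y_t=V_t-V_n+\sqrt r\,\|y_t\|^2-\frac{t-n}{4n}.
\]
In the layer, $v\ge r^2/32$. Combine~\eqref{eq:V}, \eqref{eq:Dmean} and~\eqref{eq:ymean}. For large $n$, the term $-\frac12\sqrt r\,\eta\|y\|^2$ absorbs $C\eta r\|y\|^2$, and $-4\eta\chi^2/v$ absorbs $C\sqrt r\,\eta\chi^2$. Hence
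\[
\E_t\Delta Y\le C\eta r^{4k-2}-\eta^2-\frac1{4n}\le-\frac{\eta^2}2+\frac{C^2r^{8k-4}}2-\frac1{4n}\le-\frac{\eta^2}{2},
\]
provided that $c_0$ is small. The variance is at most $C\eta^2(r+\eta^2)$. By~\eqref{eq:kexp}, both processes have increments of size at most $n^{-\varepsilon/2}$. So Lemma~\ref{lem:barrier} applies to both, for a small $\iota>0$.

With probability tending to one, $\|y_t\|\le\rho$ and $Y_t\le1/2$ for all $t\le T$. On this event,
\[
\log(v_t/v_n)\le\tfrac12+\tfrac14+4\rho+\OO(r^2)<\log4\qquad\text{for all }t\le T.
\]
Thus $T=2n$, and $v_t<r^2/4$ throughout the run. \qed

\end{document}
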